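# A dimension-free projection theorem for higher order moments of log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider 0–1 linear programs whose chance constraints must hold for every distribution with given mixed moments up to order $k$. For $k=2$, a constraint depends only on the moments of the scalar $\mathbf a'\mathbf x$. For $k\geqslant4$ this projection property fails. We show that it can be restored, independently of the number of variables, when the given moments are those of a log-concave distribution. Every distribution on the line that shares $e^{Ck}$ moments with $\mathbf a'\mathbf x$ is exactly the projection of a distribution with the given mixed moments up to order $k$, and exponential growth in $k$ is necessary. For even $k$ and violation probabilities at most $1/4$, we also show that using only $k$ moments of $\mathbf a'\mathbf x$ inflates the safety margin by at most an absolute constant factor, and we determine that margin up to such a factor.

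*Keywords:* Chance constraints; Moment problems; Projection property; Log-concave distributions.

## 1. Introduction

Let $\mathbf a$ be a random vector in $\mathbb R^n$, and let $\sigma^k$ be the collection of its mixed moments up to order $k$. Following Wagner [16], we call a distribution $F$ on $\mathbb R^n$ *valid*, written $F\sim\sigma^k$, if it has these moments. Set
$$P_k(\mathbf x,b)=\sup_{F\sim\sigma^k}\mathbb P_F[\mathbf a'\mathbf x\geqslant b].$$
Given random vectors $\mathbf a_1,\dots,\mathbf a_m$ with corresponding functions $P_k^j$, the robust program of [16] is
$$\mathscr{MP}_k:\quad\min_{\mathbf x\in\{0,1\}^n}\{\mathbf c'\mathbf x: P^j_k(\mathbf x,b_j)\leqslant p_j,\ j=1,\dots,m\}.$$

Evaluating $P_k$ is a moment problem in $n$ variables. A simpler quantity is $\widehat P_k(\mathbf x,b)$, the supremum of $\rho[b,\infty)$ over all distributions $\rho$ on $\mathbb R$ that have the same first $k$ moments as $\mathbf a'\mathbf x$. Let $\mathscr{UP}_k$ be the program that uses $\widehat P_k$ in place of $P_k$. Clearly $P_k\leqslant\widehat P_k$.

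The semidefinite programs of [16] rest on its Lemma 3.9, whose proof identifies $P_k$ with $\widehat P_k$. For $k\geqslant4$ the two can differ, so those programs describe $\mathscr{UP}_k$, a conservative approximation of $\mathscr{MP}_k$. Without assumptions on the data, no fixed number of moments of $\mathbf a'\mathbf x$ can replace even the mixed moments of order four (Example 5.1).

We determine how much the mixed moments add when $\mathbf a$ is log-concave. This is the standard class in chance-constrained programming [13]. It contains normal vectors, uniform distributions on convex bodies, independent exponentials, and their affine images. The assumption concerns only the source of the moments: the valid distributions remain arbitrary.

### 1.1. Literature review

Popescu [12] proved the projection property for $k=2$: every distribution with the mean and variance of $\mathbf a'\mathbf x$ is the projection of a valid distribution. Yu et al. [17] extended it to several linear forms. The corresponding second order cone formulations appear in Calafiore and El Ghaoui [6] and in [16]. Bertsimas and Popescu [1] compute $\widehat P_k$ by semidefinite programming, and show that multivariate bounds are NP-hard in general for $k\geqslant4$.

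More recently, Cristi et al. [8] study limits of moment information in robust optimization, and Storozhenko [15] gives sum-of-squares certificates for upper bounds on the moments of log-concave distributions. Our question requires the opposite kind of result, the construction of valid distributions. We know of no earlier dimension-free projection theorem for higher moments of general log-concave vectors.

Our main tool is McCann's displacement interpolation [10]. The use of transport maps to prove dimension-free polynomial inequalities goes back to Bourgain [4]; see also Bobkov [2] and Carbery and Wright [7]. Our lower bounds use the slow rate of polynomial approximation for the weight $e^{-|t|}$. For this, see Nevai and Totik [11], and Bun and Steinke [5] for related applications.

### 1.2. Contributions

Our main result is an exact projection theorem. Let $K(k)$ be the least $K$ with the following property: for every $n$, every log-concave $\mathbf a$ in $\mathbb R^n$ and every $\mathbf x$, each distribution sharing $K$ moments with $\mathbf a'\mathbf x$ is the law of $\mathbf a'\mathbf x$ under some $F\sim\sigma^k$. Theorems 4.1 and 5.3 give
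$$e^{ck}\leqslant K(k)\leqslant e^{Ck}\qquad(k\geqslant2).$$
Thus all $\binom{n+k}{k}$ mixed moments say no more about $\mathbf a'\mathbf x$ than a number of its own moments that does not depend on $n$. In particular, the programs $\mathscr{MP}$ and $\mathscr{UP}$ interlace. An exact projection theorem also holds for any fixed number of linear forms, without an explicit bound on $K$ (Theorem 4.6).

We also compare the two programs at the same even order $k$. For log-concave data and $p\leqslant1/4$, their safety margins agree up to an absolute constant factor, and we give a formula for both (Theorem 3.1). When all $p_j\leqslant e^{-k}$, this yields an approximate $k$th order analogue of the cone program in [16]. We do not optimize the constants.

*Outline:* Section 2 collects the tools. Section 3 compares moment knowledge of the same order, and Section 4 proves the exact theorems. Section 5 gives examples and lower bounds.

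## 2. Log-concave distributions and polynomials

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\mu$ for the law of $\mathbf a$, and $\|\cdot\|_q$ for the $L^q$ norm under $\mu$.

We use the following standard facts [3,9,13]. A log-concave distribution has a log-concave density on its affine hull, where we always work. It has exponential tails, and its linear images are log-concave. If $X$ is real and log-concave with density $w$, then $-\ln\mathbb P[X\geqslant t]$ and $-\ln\mathbb P[X\leqslant t]$ are convex. Hence the hazard rate $w(t)/\mathbb P[X\geqslant t]$ is nondecreasing and $w(t)/\mathbb P[X\leqslant t]$ is nonincreasing. Finally, $\mathbb P[X\geqslant\mathbb EX]\geqslant1/e$.

**Lemma 2.1** (*Bobkov [2], Carbery and Wright [7]*). *If $\mu$ is log-concave and $f$ is a polynomial of degree at most $k$ with $\|f\|_2>0$, then $\|f\|_2\leqslant C^k\|f\|_1$ and $\mu[|f|\leqslant\varepsilon\|f\|_2]\leqslant Ck\varepsilon^{1/k}$.*

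**Lemma 2.2** (*McCann [10]*). *Let $\varphi_0,\varphi_1$ be probability densities with finite second moments, and let $T$ be the optimal transport map between them for the quadratic cost. Put $T_y=(1-y)\,\mathrm{id}+yT$ for $y\in[0,1]$. The image of $\varphi_0$ under $T_y$ has a density $\varphi_y$, and for $\varphi_0$-almost every $z$,*
$$\varphi_y(T_y(z))\leqslant\varphi_0(z)^{1-y}\varphi_1(T(z))^y.$$

The inequality is McCann's change of variables formula combined with the concavity of $\ln\det$. When $\mathbf a=(X,Y)$ with $X\in\mathbb R^d$, we write $w$ for the density of $X$ and $\mu_s$ for the law of $\mathbf a$ given $X=s$.

**Lemma 2.3.** *Let $\mu$ be log-concave. In each case below there is a random line $\ell(y)=(1-y)\ell(0)+y\ell(1)$, $y\in\mathbb R$, with the stated properties for all $y\in[0,1]$.*

(i) *For sets $A_0,A_1$ of positive measure, $\ell(i)$ has law $\mu(\cdot\mid A_i)$ for $i=0,1$, and*
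$$\operatorname{law}\ell(y)\leqslant\mu(A_0)^{y-1}\mu(A_1)^{-y}\mu .$$

(ii) *For $s_0,s_1$ interior to the support of $w$, $\ell(i)$ has law $\mu_{s_i}$ for $i=0,1$, and with $t=(1-y)s_0+ys_1$,*
$$\operatorname{law}\ell(y)\leqslant w(s_0)^{y-1}w(s_1)^{-y}\,w(t)\mu_t .$$

**Proof.** Couple the endpoints by Lemma 2.2, applied in case (ii) to the conditional densities of $Y$. Then bound the right side of that lemma using the log-concavity of the density of $\mu$. □

Optimal couplings are unique and stable under weak convergence, so the lines in (ii) depend measurably on $s_0,s_1$. We conclude with two univariate lemmas.

**Lemma 2.4.** *For every integer $N\geqslant1$ and $u\in\mathbb R$, there is a signed measure $\mathfrak m$ on $[0,1]$ such that $r(u)-r(0)=\int r\,d\mathfrak m$ for all polynomials $r$ of degree at most $N$, and*
$$\int e^{Ny}\,|\mathfrak m|(dy)\leqslant e^{6N\sqrt{|u|}}-1 .$$

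**Proof.** Suppose $|r(y)|\leqslant e^{Ny}$ on $[0,1]$. Then $(1-y)^Nr(y)$ has degree at most $2N$ and is bounded by $1$ there. By V. A. Markov's inequality, its $j$th coefficient is at most $(4N)^{2j}/(2j)!$ in absolute value. For $j\leqslant N$, the $j$th coefficient of $(1-y)^{-N}$ is at most $(2N)^j/j!\leqslant(2N)^{2j}/(2j)!$.

The coefficients of $r$ are therefore dominated by those of $\cosh(4N\sqrt y)\cosh(2N\sqrt y)$, which gives $|r(u)-r(0)|\leqslant e^{6N\sqrt{|u|}}-1$. The Hahn–Banach and Riesz theorems now provide $\mathfrak m$. □

The next lemma is a form of the error identity for Lanczos approximations of the exponential; see Saad [14].

**Lemma 2.5.** *Let $X$ have a density and all moments, with orthonormal polynomials $\pi_j$. Put $\gamma_j(\xi)=\mathbb E[e^{i\xi X}\pi_j(X)]$, $E_\xi=\sum_{j\leqslant D}\gamma_j(\xi)\pi_j$ and $H_D=\mathbb E[X\pi_D(X)\pi_{D+1}(X)]$. For real $\xi,t$,*
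$$|e^{i\xi t}-E_\xi(t)|\leqslant|\xi H_D|\,\big(|\pi_D(t)|+|\pi_{D+1}(t)|\big)\max_{|\zeta|\leqslant|\xi|,\ j\in\{D,D+1\}}|\gamma_j(\zeta)| .$$

**Proof.** The three-term recurrence gives $\partial_\xi E_\xi-itE_\xi=iH_D(\gamma_{D+1}\pi_D-\gamma_D\pi_{D+1})$. Multiply by $e^{-i\xi t}$ and integrate in $\xi$, using $E_0=1$. □

## 3. Moment knowledge of the same order

Fix $\mathbf x$ and let $X=\mathbf a'\mathbf x-\mathbb E[\mathbf a]'\mathbf x$. The *safety margin* required by $\mathscr{MP}_k$ is
$$v_k=\inf\{t:P_k(\mathbf x,\mathbb E[\mathbf a]'\mathbf x+t)\leqslant p\}.$$
Define $\widehat v_k$ in the same way from $\widehat P_k$. Let $t_p=\inf\{t:\mathbb P[X\geqslant t]\leqslant p\}$ be the margin when $\mu$ is known.

**Theorem 3.1.** *Let $\mathbf a$ be log-concave, let $k\geqslant2$ be even, and let $0<p\leqslant1/4$. Then $cV\leqslant v_k\leqslant\widehat v_k\leqslant CV$, where*
$$V=t_p+\sinh^2\!\Big(\frac{\ln(1/p)}{2k}\Big)\|X\|_k .$$

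**Proof.** We may assume that $X$ is not constant. Let $\lambda=\ln(1/p)$. Up to absolute constants, $\sinh^2(\lambda/2k)$ is $(\lambda/k)^2$ for $\lambda\leqslant k$ and $e^{\lambda/k}$ for $\lambda\geqslant k$.

The convex function $-\ln\mathbb P[X\geqslant t]$ is at most $1$ at $0$ and equals $\lambda>4/3$ at $t_p$. Hence $t_p>0$ and
$$\mathbb P[X\geqslant t]\leqslant e^{-\lambda t/(4t_p)},\qquad t\geqslant t_p.\tag{1}$$

*Upper bound.* Markov's inequality gives $\widehat v_k\leqslant e^{\lambda/k}\|X\|_k$, which settles the case $\lambda\geqslant k$.

For $\lambda\leqslant k$, put $\tau=t_p+(\lambda/k)^2\|X\|_k$ and $D=8\tau(k/\lambda)^2$. Let $g(t)=T_{k/2}(1+2t/D)^2$, where $T_j$ is the Chebyshev polynomial. Then $g\leqslant1$ on $[-D,0]$, and $g(t)\leqslant(4|t|/D)^k$ for $t<-D$. For $t>0$,
$$g(t)\leqslant e^{2k\sqrt{t/D}}\leqslant e^{\lambda+\lambda t/(8\tau)}.$$
By (1), $\mathbb P[X\geqslant t]\leqslant e^{\lambda/4-\lambda t/(4\tau)}$ for all $t\geqslant0$. Since $D\geqslant8\|X\|_k$, we obtain
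$$\mathbb Eg(X)\leqslant2+e^\lambda(1+e^{\lambda/4})\leqslant3e^{5\lambda/4}.$$
For $t\geqslant D\sinh^2(3\lambda/k)$ we have $g(t)\geqslant e^{6\lambda}/4\geqslant\mathbb Eg(X)/p$. As $g$ is nonnegative and has degree $k$, it follows that $\widehat v_k\leqslant D\sinh^2(3\lambda/k)\leqslant C\tau$.

*Lower bound.* Since $\mu$ is valid, $v_k\geqslant t_p$.

We construct other valid distributions as follows. Take a line from Lemma 2.3(i), let $\mu^{(y)}$ be the law of $\ell(y)$, and suppose $\mu^{(y)}\leqslant B(y)\mu$ on $[0,1]$. Let $\mathfrak m$ be a signed measure on $[0,1]$ with $r(-u)=\int r\,d\mathfrak m$ for all $r$ of degree at most $k$. If $\varepsilon\int B\,d|\mathfrak m|\leqslant1$, then
$$F=\mu+\varepsilon\Big(\mu^{(-u)}-\int\mu^{(y)}\,\mathfrak m(dy)\Big)\geqslant\varepsilon\mu^{(-u)}.\tag{2}$$
This $F$ is valid, because each moment of $\mu^{(y)}$ of order at most $k$ is a polynomial in $y$ of degree at most $k$.

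Define $\alpha<0<\beta$ by $\mathbb P[X\leqslant\alpha]=\mathbb P[X\geqslant\beta]=e^{-k}$, and let $\Delta=\beta-\alpha$. Convexity gives $\mathbb P[|X|\geqslant(1+u)\Delta]\leqslant2e^{-k-(k-1)u}$ for $u\geqslant0$, so $\|X\|_k\leqslant C\Delta$.

Suppose $\lambda\leqslant k$. Take $A_0=\{X\geqslant0\}$, $A_1=\{X\leqslant\alpha\}$, $B(y)=e^{1+ky}$ and $u=(\lambda/24k)^2$. Lemma 2.4, with a unit mass added at $0$, allows $\varepsilon=e^{-1-\lambda/4}>p$ in (2). Under $\mu^{(-u)}$ we have $X\geqslant u|\alpha|$, so $v_k\geqslant u|\alpha|$. Also, (1) gives $\beta\leqslant4kt_p/\lambda$. Together these yield $v_k\geqslant c(\lambda/k)^2\Delta$.

Suppose $\lambda\geqslant k$. The previous case and monotonicity in $p$ give $v_k\geqslant c\Delta$. Take $A_0=\{X\geqslant\beta\}$, $A_1=\{X\leqslant\alpha\}$ and $B=e^k$. Chebyshev's extremal inequality gives $|r(-u)|\leqslant(2+4u)^k\max_{[0,1]}|r|$ for $u\geqslant0$, so we may take $\varepsilon=e^{-k}(2+4u)^{-k}$. Therefore $v_k\geqslant u\Delta$ whenever $2+4u<e^{\lambda/k-1}$. Hence $e^{\lambda/k-1}\Delta\leqslant4v_k+2\Delta\leqslant Cv_k$. □

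Let $\mathscr{CP}_k(\gamma)$ be the 0–1 program with constraints
$$\mathbb E[\mathbf a_j]'\mathbf x+\gamma\,p_j^{-1/k}\,\|(\mathbf a_j-\mathbb E[\mathbf a_j])'\mathbf x\|_k<b_j,\qquad j=1,\dots,m.$$
For even $k$, the left sides are convex in $\mathbf x$ and are computed from the given moments.

**Corollary 3.2.** *Let $k$ be even, let all $\mathbf a_j$ be log-concave, and let all $p_j\leqslant e^{-k}$. Every solution feasible for $\mathscr{CP}_k(1)$ is feasible for $\mathscr{MP}_k$. Every solution feasible for $\mathscr{MP}_k$ is feasible for $\mathscr{CP}_k(c)$, where $c>0$ is an absolute constant.*

**Proof.** The first statement is Markov's inequality. The second is the lower bound of Theorem 3.1. □

## 4. An exact projection theorem

**Theorem 4.1.** *Let $\mathbf a$ be log-concave in $\mathbb R^n$, let $\mathbf x\in\mathbb R^n$, and let $k\geqslant2$ and $K\geqslant e^{Ck}$. If a distribution $\rho$ on $\mathbb R$ has the same moments as $\mathbf a'\mathbf x$ up to order $K$, then $\rho$ is the law of $\mathbf a'\mathbf x$ under some $F\sim\sigma^k$.*

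By convexity, it is enough to lower the expectation of any one polynomial while prescribing the marginal $\rho$. We first reweight each conditional distribution, which gains a fixed amount. We then slide mass along random lines to obtain the marginal $\rho$, and show that this costs less than the gain.

### 4.1. Reduction to one polynomial

The theorem is trivial if $\mathbf a'\mathbf x$ is constant or if $\mathbf a$ lies on a line. Otherwise, after an affine change of variables, $\mathbf a=(X,Y)$ has a density and $X$ is the linear form in question. A *lift* is a distribution with finite $k$th moments under which $X$ has law $\rho$.

**Lemma 4.2.** *Let $K\geqslant k$. Suppose that for every polynomial $f$ of degree at most $k$ that is not a function of $X$ alone, some lift $\nu$ has $\int f\,d\nu<\int f\,d\mu$. Then some lift is valid.*

**Proof.** The moment vectors of lifts form a nonempty convex set in a finite-dimensional space. If it does not contain $\sigma^k$, it can be properly separated from $\sigma^k$. This gives $f$ with $\int f\,d\nu\geqslant\int f\,d\mu$ for all lifts, with strict inequality for at least one. Such an $f$ is not a function of $X$ alone, which contradicts the hypothesis. □

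Fix a polynomial $f$ as in the hypothesis of the lemma, and put
$$h(s)=\int f\,d\mu_s,\qquad\omega(s)=w(s)\int|f-h(s)|\,d\mu_s .$$
Since $\mathbf a$ has a density, $\int\omega>0$. We scale $f$ so that $\int\omega=1$.

### 4.2. Normalization and random lines

By Lemma 2.1 we can fix an integer $N=C_0k\geqslant k$, with $C_0$ absolute, such that $\|g\|_2\leqslant\frac14e^{N/2}\|g\|_1$ for all polynomials $g$ of degree at most $k$. Shift and scale $X$ so that $\mathbb P[X\leqslant0]=\mathbb P[X\geqslant5]=e^{-N}$. By convexity, the outward hazard rates at $0$ and $5$ are at least $N/10$. Hence, for $u\geqslant0$,
$$\mathbb P[X\leqslant-u],\ \mathbb P[X\geqslant5+u]\leqslant e^{-N-Nu/10},\qquad\|(1+|X|)^N\|_2\leqslant C^N.\tag{3}$$
Let $W=\sup w$. Monotonicity of the hazard rates gives
$$w(s)\geqslant W\min\{\mathbb P[X\leqslant s],\mathbb P[X\geqslant s]\}.\tag{4}$$
By considering $\int_0^5w$, we get $1/7\leqslant W\leqslant e^N$.

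Let $A\geqslant2$ be an absolute constant, to be chosen later. The constants $C$ below do not depend on $A$. Define $J=[\alpha,\beta]$ by $\mathbb P[X\leqslant\alpha]=\mathbb P[X\geqslant\beta]=e^{-AN}$. By (3), $J\subseteq[-10A,10A]$. Put
$$R=e^{AN}\max\{w(\alpha),w(\beta)\},\qquad\delta(u)=\sqrt{NR|u|}.$$
Thus $R$ is the larger of the outward hazard rates at $\alpha$ and $\beta$. We have $N/10\leqslant R\leqslant e^{(A+1)N}$, and so $N\sqrt{|u|}\leqslant\sqrt{10}\,\delta(u)$.

Differentiating the logarithms of the two monotone hazard rates shows that $|(\ln w)'|\leqslant R$ almost everywhere on $J$. By (4), $\ln w$ varies by at most $AN$ on $J$. Since $\min\{R|u|,AN\}\leqslant\sqrt A\,\delta(u)$,
$$w(t)/w(s)\leqslant e^{\sqrt A\,\delta(t-s)},\qquad s,t\in J.\tag{5}$$
The same argument applied to the logarithms of the tails gives
$$\mathbb P[X+u\notin J]\leqslant2e^{-AN}e^{\sqrt A\,\delta(u)},\qquad u\in\mathbb R.\tag{6}$$

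For $s\in[\alpha,4]$, take the line of Lemma 2.3(ii) from $\mu_s$ to $\mu_5$. Let $\ell_s^+(t)$ be its point with first coordinate $t\in\mathbb R$. For $s\in[1,\beta]$, define $\ell_s^-(t)$ from the line from $\mu_s$ to $\mu_0$. Put
$$Q_s^\pm(t)=f(\ell_s^\pm(t)),\qquad q_s^\pm=\mathbb EQ_s^\pm,\qquad Z_s^\pm=Q_s^\pm-q_s^\pm .$$
These are polynomials in $t$ of degree at most $k$, and $q_s^\pm(s)=h(s)$. We state estimates for the sign $+$ and omit the superscript. The estimates for the sign $-$ are their mirror images under $t\mapsto5-t$.

Since $w(s)\leqslant e^Nw(5)$ and $5-s\geqslant1$, Lemma 2.3(ii) gives
$$w(s)\,\mathbb E|Q_s(s+y)-h(s+y)|\leqslant e^{Ny}\omega(s+y),\qquad0\leqslant y\leqslant5-s.\tag{7}$$

Replace $f$ by $f-q_0^+(X)$. This changes neither $\omega$ nor $\int f\,d\nu-\int f\,d\mu$ for any lift $\nu$, and now $q_0^+=0$. For $t\in[0,5]$, the law of $\ell_0^+(t)$ is at most $e^N\mu_t$, so $w(t)|h(t)|\leqslant e^N\omega(t)$. Thus the event $0\leqslant X\leqslant5$ contributes at most $1+e^N$ to $\|f\|_1$. By the Cauchy–Schwarz inequality and the choice of $N$, its complement contributes at most $\|f\|_1/2$. Therefore
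$$\|f\|_1\leqslant4e^N,\qquad\|f\|_2\leqslant e^{2N}.\tag{8}$$

For $t\in I=[5-1/A,5]$, Lemma 2.3(ii) and (4) bound the law of $\ell_s(t)$ by $7e^{2N}w(t)\mu_t$. Hence $\mathbb E\int_I|Q_s|\leqslant28e^{3N}$. Write $|Q|_*$ for the sum of the absolute values of the coefficients of $Q$. Expansion in the Legendre polynomials of $I$ gives $|Q|_*\leqslant(CA)^{N+1}\int_I|Q|$ when $\deg Q\leqslant N$. Consequently
$$\mathbb E|Q_s^\pm|_*\leqslant(CA)^{2N}.\tag{9}$$

### 4.3. Construction of the lift

Let $\kappa$ be the probability density proportional to $\prod_{j\geqslant1}\operatorname{sinc}^2\big(u/(4j^2)\big)$, where $\operatorname{sinc}u=\sin u/u$. It is even, and its Fourier transform is supported in $[-1,1]$. The factors with $4ej^2\leqslant|u|$ show that $\kappa(u)\leqslant Ce^{-c\sqrt{|u|}}$.

Put $L=\Lambda NR$ and $\kappa_L(u)=L\kappa(Lu)$, where $\Lambda$ will be chosen after $A$. For each fixed $B$, dominated convergence gives
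$$\int\kappa_L(u)\big(e^{B\delta(u)}-1\big)du=\int\kappa(u)\big(e^{B\sqrt{|u|/\Lambda}}-1\big)du\longrightarrow0\quad\text{as }\Lambda\to\infty.\tag{10}$$

Let $\theta_+$ equal $1$ on $(-\infty,2]$, equal $0$ on $[3,\infty)$, and be linear in between. Let $\theta_-=1-\theta_+$. For a line starting from $\mu_s$, put $\chi_s=\operatorname{sign}Z_s(s)$. The *tilted* law of the line has density $1-(\chi_s-\mathbb E\chi_s)/2\in[0,2]$ with respect to its original law.

Define $\nu$ by the following procedure.

1. Draw $t$ from $\rho$, and then draw $s$ with density $\kappa_L(s-t)$.
2. If $s\notin J$, output $\ell_0^+(t)$.
3. If $s\in J$, choose a sign with probabilities $\theta_\pm(s)$, draw $\ell_s^\pm$ from its tilted law, and output $\ell_s^\pm(t)$.

The endpoints of the lines have moments bounded uniformly in $s\in J$, so $\nu$ is a lift. We have $\int f\,d\nu=\int g\,d\rho$, where $g(t)=\int\kappa_L(t-s)G(s,t)\,ds$ and
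$$G(s,t)=\mathbf 1_J(s)\sum_\pm\theta_\pm(s)\Big(q_s^\pm(t)-\tfrac12\mathbb E[\chi_sZ_s^\pm(t)]\Big).$$
By (9), $|G(s,\cdot)|_*\leqslant2(CA)^{2N}$.

**Lemma 4.3.** *There are absolute constants $A$ and $\Lambda$ for which $\int gw\leqslant\int f\,d\mu-1/4$.*

**Proof.** Let $\Pi$ be the probability measure with density $\kappa_L(t-s)w(t)$. We must bound $\int(G(s,t)-h(t))\,d\Pi$. Let $\Gamma=\{(s,t)\in J^2:|s-t|\leqslant1\}$.

*The complement of $\Gamma$.* By (6), (10), the decay of $\kappa$ and $L\geqslant\Lambda N^2/10$, we have $\Pi(\Gamma^c)\leqslant7e^{-AN}$ once $\Lambda$ is large in terms of $A$. By (3), (8) and (9), the norm of $G-h$ in $L^2(\Pi)$ is at most $(CA)^{2N}$. The norm of $\omega/w$ in $L^2(w)$ is at most $\|f\|_2$. Fix $A$ so large that the Cauchy–Schwarz inequality and the symmetry of $\Gamma$ give
$$\int_{\Gamma^c}|G-h|\,d\Pi\leqslant\frac1{16},\qquad\iint_\Gamma\kappa_L(t-s)\omega(s)\,ds\,dt\geqslant\frac{15}{16}.\tag{11}$$
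Below, $\eta(u)=B(e^{B\delta(u)}-1)$, where $B$ is sufficiently large in terms of $A$. Let $\bar\eta=\int\kappa_L\eta$.

*The gain from tilting.* By (7), $w(s)\mathbb E|Z_s(s+y)|\leqslant2e^{Ny}\omega(s+y)$ for $0\leqslant y\leqslant1$. Apply Lemma 2.4 to $Z_s(s+\cdot)$ and integrate in $s$. Since $\int\omega=1$,
$$\int_\alpha^4w(s)\,\mathbb E|Z_s(s+u)-Z_s(s)|\,ds\leqslant2\big(e^{6N\sqrt{|u|}}-1\big).$$
Moreover, $w(s)\mathbb E[\chi_sZ_s(s)]=\omega(s)$. Fix $u$ and restrict to $(s,s+u)\in\Gamma$. By (5), replacing $w(s+u)\mathbb E[\chi_sZ_s(s+u)]$ by $\omega(s)$ causes an error of at most $\eta(u)$ in $L^1(ds)$. Summing over both signs and using (11), we get
$$\sum_\pm\int_\Gamma\theta_\pm(s)\,\mathbb E[\chi_sZ_s^\pm(t)]\,d\Pi\geqslant\frac{15}{16}-2\bar\eta.\tag{12}$$

*The cost of sliding.* We claim that, for each sign,
$$\Big|\int_\Gamma\theta_\pm(s)\big(q_s^\pm(t)-h(t)\big)\,d\Pi\Big|\leqslant\bar\eta.\tag{13}$$
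Take the sign $+$ and write $\theta=\theta_+$. Only pairs with $s,t\leqslant4$ contribute. Let $t=s+u$ with $0<u\leqslant1$, and put $r=q_s-q_t$. Then $q_s(t)-h(t)=r(t)$ and $q_t(s)-h(s)=-r(s)$. The pairs $(s,t)$ and $(t,s)$ together contribute $\kappa_L(u)$ times
$$\big[\theta(s)w(t)-\theta(t)w(s)\big]r(t)+\theta(t)w(s)\big[r(t)-r(s)\big].\tag{14}$$
By (5) and (7), the first term is at most $(e^{\sqrt A\delta(u)}-1+u)e^{Nu}\omega(t)$ in absolute value.

For the second term, compare both $q_s$ and $q_t$ with $h$ by (7). For $0\leqslant y\leqslant1$ this gives
$$w(s)|r(t+y)|\leqslant\big(e^{Nu}+e^{\sqrt A\delta(u)}\big)e^{Ny}\omega(t+y).$$
Lemma 2.4, applied to $r(t+\cdot)$ at the point $-u$, now yields
$$\int w(s)|r(t)-r(s)|\,ds\leqslant\big(e^{Nu}+e^{\sqrt A\delta(u)}\big)\big(e^{6N\sqrt u}-1\big).$$
Since $Nu\leqslant N\sqrt u\leqslant\sqrt{10}\,\delta(u)$, the integral of (14) over $s$ is at most $\eta(u)$ in absolute value. This proves (13).

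Combining (11)–(13) gives $\int(G-h)\,d\Pi\leqslant\frac1{16}-\frac{15}{32}+3\bar\eta$. By (10), we can choose $\Lambda$ so that $\bar\eta\leqslant1/32$. □

**Lemma 4.4.** *With $A$ and $\Lambda$ fixed, there is an absolute constant $C_1$ such that $K\geqslant e^{C_1N}$ implies $|\int g\,d\rho-\int gw|\leqslant1/8$.*

**Proof.** We apply Lemma 2.5 to $X$, and first bound $\gamma_j(\xi)$ for $|\xi|\leqslant L$. Reflection does not change $|\gamma_j|$, so we may assume that $R$ is the hazard rate at $\beta$. Then $\mathbb Ee^{R(X-\beta)/2}\leqslant2$, and (3) gives $\mathbb Ee^{-(X-\beta)/10}\leqslant2e^A$.

It follows that $e^{-i\zeta\beta}\gamma_j(\zeta)$ is analytic and bounded by $e^A$ in the strip $-R/4<\operatorname{Im}\zeta<1/20$. By orthogonality, it vanishes to order $j$ at $0$. Let $S=R/4+1/20$, and let $\Phi$ map the strip conformally onto the unit disk with $\Phi(0)=0$. For real $\xi$,
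$$|\Phi(\xi)|^2=\frac{\sinh^2(\pi\xi/2S)}{\sinh^2(\pi\xi/2S)+\sin^2(\pi/20S)}.$$
We have $|\xi|/S\leqslant4\Lambda N$ and $1/10\leqslant S\leqslant e^{(A+1)N}$. Hence $|\Phi(\xi)|\leqslant\exp(-e^{-C_2N})$ for an absolute constant $C_2$. Schwarz's lemma gives
$$|\gamma_j(\xi)|\leqslant e^A\exp(-je^{-C_2N}).$$

Next, Lemma 2.1 applied to $\pi_D^2$, together with (3), gives $\mathbb E[X^2\pi_D^2]\leqslant T^2+C^De^{-cT}$ for all $T\geqslant1$. Taking $T$ to be a large multiple of $D$ shows that $|H_D|\leqslant CD$. Lemma 2.5 thus gives
$$|e^{i\xi t}-E_\xi(t)|\leqslant\varepsilon\big(|\pi_D(t)|+|\pi_{D+1}(t)|\big),\qquad\varepsilon=Ce^ALD\exp(-De^{-C_2N}).$$

Let $j\leqslant N\leqslant D$ and $K\geqslant2D+2$. The polynomials $t^jE_\xi$, $t^{2j}$, $\pi_D^2$ and $\pi_{D+1}^2$ have the same integrals under $\rho$ and $w$. By the Cauchy–Schwarz inequality and (3), the two integrals of $t^je^{i\xi t}$ therefore differ by at most $C^N\varepsilon$.

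Finally, write $\kappa_L$ as a Fourier integral over $[-L,L]$ in the definition of $g$. This gives
$$\Big|\int g\,d\rho-\int gw\Big|\leqslant L\,|J|\,(CA)^{2N}C^N\varepsilon\leqslant e^{C_3N}D\exp(-De^{-C_2N}),$$
with $C_3$ absolute. The right side is at most $1/8$ for $D=\lceil e^{C_4N}\rceil$ and a large absolute constant $C_4$. □

**Proof of Theorem 4.1.** Lemmas 4.3 and 4.4 give $\int f\,d\nu\leqslant\int f\,d\mu-1/8$. Since $N=C_0k$, Lemma 4.2 completes the proof. □

**Corollary 4.5.** *If all $\mathbf a_j$ are log-concave, $k\geqslant2$ and $K\geqslant e^{Ck}$, then $\widehat P^j_K\leqslant P^j_k\leqslant\widehat P^j_k$ everywhere. Hence, for all $\mathbf c$, $b_j$ and $p_j$, the optimal values satisfy*
$$Z_{\mathscr{UP}_K}\leqslant Z_{\mathscr{MP}_k}\leqslant Z_{\mathscr{UP}_k}.$$

### 4.4. Several linear forms

The next theorem applies, for example, to a joint chance constraint on $d$ rows whose coefficients are jointly log-concave.

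**Theorem 4.6.** *For all $k,d$ there is $K=K(k,d)$ with the following property. Let $\mathbf a$ be log-concave in $\mathbb R^n$, for any $n$, and let $\mathbf T$ be a $d\times n$ matrix. Every distribution $\rho$ on $\mathbb R^d$ with the same moments as $\mathbf{Ta}$ up to order $K$ is the law of $\mathbf{Ta}$ under some $F\sim\sigma^k$.*

**Proof.** In this proof constants depend on $k$ and $d$. Passing to affine hulls, we may assume that $\mathbf a=(X,Y)$ has a density, that $Y$ is nontrivial, and that $X\in\mathbb R^d$ has mean zero and identity covariance. By [9], $w\leqslant C$, $\mathbb P[|X|\geqslant u]\leqslant Ce^{-cu}$, and $w>c$ in a neighborhood of a fixed cube $\mathcal Q$ centered at $0$. Lemma 4.2 still applies. Fix $f$, and define $h$ and $\omega$ as before, with $\int\omega=1$.

*Normalizing $f$.* Apply Lemma 2.3(ii) to the endpoints of each axis-parallel chord of $\mathcal Q$. On that chord, $h$ is within $C\omega$ of a polynomial of degree at most $k$. Let $\Pi_i$ be the Legendre projection onto degree at most $k$ in the $i$th variable. It is bounded on $L^1(\mathcal Q)$, so $\|h-\Pi_ih\|_{L^1(\mathcal Q)}\leqslant C$. Hence $q=\Pi_1\cdots\Pi_dh$ satisfies $\|h-q\|_{L^1(\mathcal Q)}\leqslant C$.

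Assume $K\geqslant2dk$, and replace $f$ by $f-q(X)$, which has degree at most $dk$. Then $\mathbb E[|f|;X\in\mathcal Q]\leqslant C$. The second part of Lemma 2.1 gives $\|f\|_2\leqslant C$.

*Bounds on lines.* For $0<\varepsilon\leqslant c$, let $\Omega$ be the interior of $\{w>\varepsilon\}$. Take the line from $\mu_s$ to $\mu_{s'}$, where $s\in\Omega$ and $s'$ is uniform on $\mathcal Q$. For $y\in[1/2,1]$, the point $(1-y)s+ys'$ has bounded density, so Lemma 2.3(ii) gives $\mathbb E|f(\ell(y))|\leqslant C/\varepsilon$. Polynomial extrapolation to $y=0$ gives $\int|f|\,d\mu_s\leqslant C/\varepsilon$. A second use of Lemma 2.3(ii) shows that the line between any two points of $\Omega$ satisfies
$$\mathbb E|f\circ\ell|_*\leqslant C/\varepsilon^2.\tag{15}$$

Call $s$ *deep* if the closed ball of radius $\varepsilon$ about $s$ lies in $\Omega$. Let $\eta$ be a sufficiently large constant multiple of $\varepsilon$, with $\varepsilon$ small. By convexity, $s$ is deep whenever $w(s/(1-\eta))>\varepsilon$. By log-concavity, the density of $X/(1-\eta)$ is at least $(1-C\eta)w$. So $X$ fails to be deep with probability at most $C\eta+\mathbb P[w(X)\leqslant\varepsilon]$. By the tail bound, this tends to $0$ with $\varepsilon$, uniformly in $w$.

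*The lift.* Let $0<\delta\leqslant\varepsilon$. If $K$ is large in terms of $\delta$ and $d$, there is a coupling $(s,t)$ of $w$ and $\rho$ with $\mathbb P[|s-t|>\delta]\leqslant\delta$. Indeed, along any sequence of pairs $(w,\rho)$ with $K\to\infty$, a subsequence of the $w$ converges, with all moments, to a law with exponential tails. That law is determined by its moments, so the corresponding $\rho$ converge to it too. Strassen's coupling theorem then gives the claim.

Draw $(s,t)$, and call it *good* if $s$ is deep and $|s-t|\leqslant\delta$. For a good pair, take the line from $\mu_s$ to $\mu_{s'}$, where $s'$ is at distance $\varepsilon$ from $s$ on a ray through $t$. Tilt it as in Section 4.3 and output its point over $t$. By (15), the conditional mean of $f$ is at most
$$h(s)-\frac{\omega(s)}{2w(s)}+\frac{C\delta}{\varepsilon^3}.$$

For any other pair, take the line from $\mu_0$ to $\mu_{s'}$, where $s'\in\partial\mathcal Q$ lies on a ray from $0$ through $t$. Output its point over $t$. By (15) with $\varepsilon=c$, the conditional mean of $|f|$ is at most $C(1+|t|)^{dk}$.

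This defines a lift $\nu$. By the Cauchy–Schwarz inequality,
$$\int f\,d\nu-\int f\,d\mu\leqslant-\tfrac12+C\delta/\varepsilon^3+C\,\mathbb P[(s,t)\text{ is not good}]^{1/2}.$$
The right side is negative if we choose first $\varepsilon$ and then $\delta$ small enough. □

## 5. Examples and lower bounds

We first show that the assumption of log-concavity cannot simply be dropped.

**Example 5.1.** Let $\mathbf a$ be uniform on $\{0,1\}^n$, let $\mathbf x=(1,\dots,1)$, and let $k\geqslant4$. Every valid distribution satisfies $\mathbb E(a_i^2-a_i)^2=0$, so $P_k(\mathbf x,b)=0$ for $b>n$.

If $n\geqslant K$, then $\mathbf a'\mathbf x$ has at least $K+1$ atoms. By Lagrange interpolation, we can place a small mass at any $b$ and adjust these atoms to preserve $K$ moments. Thus $\widehat P_K(\mathbf x,b)>0$ for all $b$, and the conclusions of Theorems 3.1 and 4.1 both fail for large $n$.

For the rest of the section, let $U,V$ be independent exponential variables of mean one. Take $\mathbf a=(U,-V)$ and $\mathbf x=(1,1)$. Then $X=\mathbf a'\mathbf x$ has density $e^{-|t|}/2$.

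**Lemma 5.2.** *For every $K\geqslant2$, there is a symmetric distribution $\rho$ with the first $K$ moments of $X$ and no mass in $(-z,z)$, where $z\geqslant c/\ln K$.*

**Proof.** We use the inequality $\|r'\|_2\leqslant C\ln D\,\|r\|_2$ for polynomials $r$ in $X$ of degree at most $D$, where $D\geqslant2$; compare [11]. To verify it, note that the orthonormal polynomials for the density $\frac12\operatorname{sech}(\pi t/2)$ have generating function $(1+u^2)^{-1/2}e^{t\arctan u}$. They therefore satisfy $\pi_j'=\pi_{j-1}-\pi_{j-3}/3+\pi_{j-5}/5-\cdots$, and differentiation has norm at most $\sum_{j\leqslant D}1/j$. After rescaling, this density is within constant factors of $e^{-|t|}/2$.

Choose an even $D\in\{K,K+1\}$, and let $\rho$ be the $D$-point Gauss quadrature for $X$. It is symmetric and matches $2D-1$ moments. Its nodes are the zeros of the orthogonal polynomial $\pi$ of degree $D$ for $X$. Let $\pm z$ be the nodes closest to $0$, and put $r=\pi/(t^2-z^2)$.

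Since $\mathbb E[\pi r]=0$, we have $\|Xr\|_2=z\|r\|_2$. Integration by parts gives
$$\|r\|_2^2=-2\mathbb E[Xrr']+\mathbb E[|X|r^2]\leqslant\|Xr\|_2\big(2\|r'\|_2+\|r\|_2\big)\leqslant Cz\ln D\,\|r\|_2^2 .$$
Hence $z\geqslant c/\ln K$. □

**Theorem 5.3.** *For all $k\geqslant2$, $K(k)\geqslant e^{ck}$, even if only $n=2$ is considered.*

**Proof.** Let $D=\lfloor(k+2)/4\rfloor$. Put $q=\sum_jc_jL_j$, where $L_j$ are the Laguerre polynomials and $c_j=\max\{D-j,0\}^2$. By the Laguerre recurrence, the $j$th coefficient of $tq(t)$ is
$$-j(c_{j+1}-2c_j+c_{j-1})-(c_{j+1}-c_j).$$
This is at most $4D$ in absolute value, and it vanishes for $j>D$. Since $\|q(U)\|_2^2\geqslant D^5/5$, we get $\|Uq(U)\|_2^2\leqslant160D^{-2}\|q(U)\|_2^2$.

Suppose the distribution $\rho$ of Lemma 5.2 has a valid lift. The polynomial
$$\big((U-V)^2-z^2\big)q(U)^2q(V)^2$$
has degree at most $k$ and is almost surely nonnegative under that lift. Its mean under $\mu$ is therefore nonnegative. Under $\mu$ we have $(U-V)^2\leqslant U^2+V^2$, so $z^2\leqslant320/D^2$. Lemma 5.2 now gives $\ln K\geqslant ck$. □

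The same example shows that mixed moments can matter greatly for the exact violation probability, although they change the margin only by a constant factor.

**Proposition 5.4.** *For $\mathbf a=(U,-V)$, $\mathbf x=(1,1)$ and $k\geqslant2$,*
$$\sup_b\big(P_k(\mathbf x,b)-\mathbb P[X\geqslant b]\big)\leqslant C\sqrt{\frac{\ln k}{k}},\qquad\sup_b\big(\widehat P_k(\mathbf x,b)-\mathbb P[X\geqslant b]\big)\geqslant\frac c{\ln k}.$$

**Proof.** For the second bound, take $b=z$ in Lemma 5.2. Then $\rho[z,\infty)=1/2$, while $\mathbb P[X\geqslant z]=e^{-z}/2$.

For the first bound we may assume that $k$ is large. Apply Lemma 2.5 to $U$ with $D=\lfloor k/2\rfloor-1$. Here $|H_D|=D+1$ and $|\gamma_j(\xi)|^2=\xi^{2j}/(1+\xi^2)^{j+1}$. Let $L=c\sqrt{k/\ln k}$ with $c$ small. For $|\xi|\leqslant L$ and every valid $F$,
$$\|e^{i\xi U}-E_\xi(U)\|_{L^2(F)}\leqslant2|\xi|k^{-2},$$
and the same holds for $V$. The polynomial $E_\xi(U)E_{-\xi}(V)$ has degree at most $k$. Hence the characteristic functions of $U-V$ under $F$ and $\mu$ differ by at most $C|\xi|k^{-2}$ on $[-L,L]$. Esseen's smoothing inequality bounds the difference of the distribution functions by $C/L$. □

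In particular, the inequality $\widehat P_K\leqslant P_k$ of Corollary 4.5 already requires $\ln K\geqslant c\sqrt{k/\ln k}$. We do not know the exact growth rate needed for this weaker conclusion.
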